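\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dig}{\mathrm{dig}}
\newcommand{\chk}{\mathrm{chk}}
\newcommand{\gap}{\mathrm{gap}}

\title{How Often May a Net Fail?\\ Reinforcement Learning with Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
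Net-based Q-learning [Song, Sun'19] has regret exponent $(d+1)/(d+2)$ in covering dimension $d$, provided that $Q^*$ is Lipschitz everywhere. In supervised learning, a bound on the average slope can replace the Lipschitz constant. We show that in reinforcement learning it cannot, and we determine how many moments of the slope are needed. Suppose that, up to a small uniform error, $Q^*$ has a local slope whose $p$-th moment is bounded under every policy. Then the optimal regret exponent is $(d+s)/(d+2s)$, where $s=\max\{0,1-d/p\}$. In particular, polynomial sample complexity is possible exactly when $p>d$. For a hash of the state-action space into $N$ buckets, the probability of failure that a learner can tolerate is $N^{-1\pm o(1)}$. The upper bounds come from Q-learning with one additional bonus. The lower bounds hold for all algorithms, with two actions and a logarithmic horizon.
\end{abstract}

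\section{Introduction}

Regret bounds for Reinforcement Learning (RL) in continuous spaces rest on smoothness. One line of work asks for smooth transitions or smooth Bellman backups \cite{kkl03,mmpr24,hs26}. Another asks only for a smooth optimal Q function. Song and Sun \cite{ss19} run the optimistic Q-learning of \cite{jabj18} on an $\epsilon$-net, and show that a Lipschitz $Q^*$ suffices for regret $\widetilde O(H^2T^{(d+1)/(d+2)})$. Later papers make the net adaptive \cite{sby19,ttb20,ck20}, replace it by a general aggregation \cite{dvz19}, and allow roughness at small scales \cite{ttb20,gaa21}. All of them require the approximation of $Q^*$ to be accurate at every state-action pair.

There are two reasons to ask for less. First, a value function may have a cliff in a place that no policy is likely to reach. Second, \cite{ss19} offer their analysis as an explanation of exploration with hashed counts \cite{tang17}, and a hash groups similar pairs only most of the time. In regression such rare failures do little harm: the Lipschitz constant can essentially be replaced by the mean of the local slope \cite{agk21,hkk23}. We ask whether the same is true in RL. \emph{Is it enough that $Q^*$ be Lipschitz on average along the trajectories of every policy?}

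We show that the answer depends on how the number $p$ of bounded moments compares with the dimension $d$. As in \cite{ttb20,dvz19}, we allow a uniform error $\zeta$ in $Q^*$ and a corresponding term $\zeta T$ in the regret. For $p>d$, the optimal exponent is the one for H\"older smoothness $1-d/p$. This is the smoothness given by Morrey's inequality, although here the measures are arbitrary and $Q^*$ may be discontinuous. For $p\le d$, the regret can be $T^{1-\delta}$ for every $\delta>0$. For a hash with $N$ buckets, failure probability $N^{-1-\delta}$ is harmless, while failure probability $N^{-1+\delta}$ defeats every polynomial sample size. Even for $\zeta=0$, a bounded mean slope allows regret $T^{1-2^{2-d}}$, up to a logarithm.

Errors that are small on average under every policy were studied in \cite{ahks20,ly23}. Those assumptions concern the model, the values of many policies, or the Bellman backups of all bounded functions, whereas ours concerns $Q^*$ alone. The robust version of OLIVE \cite{jkals17} needs only an approximation of $Q^*$, but it multiplies the error by the square root of the Bellman rank. At rank $\epsilon^{-d}$ and error $\epsilon$, this gives nothing for $d\geq2$. The lower bounds of \cite{dkwy20,lsw20} show that general linear features amplify a uniform error by the square root of their dimension. They do not apply to buckets, where the cost of a uniform error is independent of $N$ \cite{ss19,dvz19}. We show that buckets amplify a \emph{rare} error by almost the full factor $N$.

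The main work is in the lower bound. We use a combination lock in which the approximate location of a state is given by a short hash of the letters typed so far. A wrong prefix that collides with the right one would create a cliff in $Q^*$. We remove the cliff by letting the player trade a collision for entry into a new lock with the same prize. Each new lock needs its own region of the state space, so collisions must have short names. We obtain names of nearly optimal length by locating the collision inside a tree hash. Tree hashing is due to \cite{wc81}, and tracing a collision to one compression step is the argument of \cite{mer89,dam89}. The idea of making the reward signal decay geometrically after a wrong choice appears in \cite{was21,wwk21}.

\section{Preliminaries}

Let $(\mathbb P,\cS,\cA,r,H)$ be an episodic MDP with rewards $r_h(x,a)\in[0,1]$ and a fixed initial distribution. We write $z=(x,a)$, and use $Q^*_h$, $V^*_h$ and $\pi^*$ for the optimal values and an optimal policy. Policies may depend on the step. We assume that the functions below are measurable and that maxima over actions are attained. A learner plays $\pi_1,\dots,\pi_K$ in $K$ episodes, $T=KH$, and
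\[
\Reg=\sum_{k=1}^K (V_1^*-V_1^{\pi_k})(x_1^k).
\]
The space $\cS\times\cA$ has a metric $D$. We say that it has \emph{dimension $d$} if it has $\epsilon$-nets of size $O(\epsilon^{-d})$ for all $\epsilon\le1$. Our lower bounds use \emph{cube MDPs}, in which $\cS$ is a finite subset of $[0,1]^d$, $\cA=\{0,1\}$, and $D(z,z')=\max\{\|x-x'\|_\infty,\I[a\ne a']\}$.

For functions $f=(f_h)_{h\in[H]}$ on $\cS\times\cA$, define the local slope \cite{agk21} and the largest $p$-th moment under a policy:
\[
\Lambda f_h(z)=\sup_{z'\neq z}\frac{|f_h(z)-f_h(z')|}{D(z,z')},
\qquad
\|f\|_{(p)}=\sup_\pi\max_h\big(\E_\pi|f_h(z_h)|^p\big)^{1/p}.
\]

\begin{assumption}[Average smoothness]\label{ass}
For given $p\in[1,\infty)$ and $L,\zeta\geq0$, there are functions $f_h:\cS\times\cA\to[0,H]$ with $|Q_h^*-f_h|\le\zeta$ everywhere and $\|\Lambda f\|_{(p)}\le L$.
\end{assumption}

The assumption of \cite{ss19} implies this one for every $p$, with $L=1$ and $\zeta=0$. No finite $p$ forces continuity. For example, the slope of $\I[x>0]$ on $[-1,1]$ has a finite $p$-th moment under the density proportional to $|x|^p$.

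To treat nets and hashes together, consider any \emph{bucket map} $\phi:\cS\times\cA\to[N]$. Given tables $F_h:[N]\to[0,H]$ and a tolerance $\zeta$, define the excess error
\[
e_h(z)=\big(|Q_h^*(z)-F_h(\phi(z))|-\zeta\big)_+ .
\]
We call $\phi$ \emph{$(p,\sigma,\zeta)$-accurate} if $\|e\|_{(p)}\le\sigma$ for some tables. We say that $\phi$ has \emph{failure probability $\eta$ at tolerance $\zeta$} if, for some tables, $\Pr_\pi[e_h(z_h)>0]\le\eta$ for all $\pi$ and $h$.

\begin{proposition}\label{prop:net}
Under Assumption~\ref{ass}, the nearest-point map of an $\epsilon$-net is $(p,L\epsilon,\zeta)$-accurate. A map with failure probability $\eta$ at tolerance $\zeta$ is $(1,H\eta,\zeta)$-accurate.
\end{proposition}
\begin{proof}
For the first statement, let $F_h$ be the restriction of $f_h$ to the net, so that $e_h\le\epsilon\Lambda f_h$. For the second, use $e_h\le H$.
\end{proof}

We use the learning rate $\alpha_t=(H+1)/(H+t)$ and the weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$.

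\begin{lemma}[{\cite[Section 4]{jabj18}}]\label{lem:rate}
For $t\ge1$ we have $\sum_{i=1}^t\alpha_t^i=1$, $\max_i\alpha_t^i\le 2H/t$ and $\sum_{i=1}^t(\alpha_t^i)^2\le2H/t$. For $i\ge1$ we have $\sum_{t\ge i}\alpha_t^i=1+1/H$.
\end{lemma}

\noindent{\bf Notations.} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The indicator of an event is $\I[\cdot]$, and $\widetilde O$ hides logarithmic factors.

\section{Algorithm}

Algorithm~\ref{alg} is the algorithm of \cite{ss19} with a larger bonus. For a $(p,\sigma,\zeta)$-accurate map, let $\gamma=\log(3NT^2)$ and
\begin{equation}\label{eq:bonus}
b_t=7\sqrt{H^3\gamma/t}+15\,\sigma\,(T/t)^{1/p}.
\end{equation}

\begin{algorithm}[h]
\caption{Net-based Q-learning with a moment bonus}\label{alg}
\begin{algorithmic}[1]
\State $Q_h(j)\gets H$ and $n_h(j)\gets0$ for all $h\in[H]$, $j\in[N]$
\For{$k=1,\dots,K$}
\State Observe $x_1$
\For{$h=1,\dots,H$}
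\State Play $a_h\in\arg\max_aQ_h(\phi(x_h,a))$, and observe the reward and $x_{h+1}$
\State $j\gets\phi(x_h,a_h)$, \ $n_h(j)\gets n_h(j)+1$, \ $t\gets n_h(j)$
\State $Q_h(j)\gets(1-\alpha_t)Q_h(j)+\alpha_t\big(r_h(x_h,a_h)+V_{h+1}(x_{h+1})+b_t\big)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Here $V_h(x)=\min\{H,\max_aQ_h(\phi(x,a))\}$ is computed when needed, and $V_{H+1}=0$. The algorithm stores $O(HN)$ numbers, does no planning, and does not need to know $\zeta$.

The second term of \eqref{eq:bonus} covers the possibility that the errors of all $K$ episodes fall on the $t$ visits to one bucket. For $p=1$ it is a total error budget divided by a count, as in RL with a known amount of corruption \cite{lsss21}. It may look wasteful to charge the whole budget to every bucket. The lower bounds show that the resulting exponent cannot be improved.

\section{Analysis}

Define
\[
s=\Big(1-\frac dp\Big)_+,\qquad \rho=\frac{d+s}{d+2s}.
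\]

\begin{theorem}[main result]\label{thm:main}
Fix an integer $d\ge1$ and $p\in[1,\infty)$.
\begin{enumerate}
\item[(a)] Let $p>d$. In a space of dimension $d$, under Assumption~\ref{ass}, Algorithm~\ref{alg} on a net of radius $T^{-1/(d+2s)}$ satisfies
\[
\E\,\Reg\le\widetilde O\big((H^2+LH)\,T^{\rho}\big)+O(\zeta T).
\]
\item[(b)] For every $\delta\in(0,1/2)$ there is $\delta'>\delta$ such that the following holds for all large $K$. There is a family of cube MDPs with $H=O(\log K)$, satisfying Assumption~\ref{ass} with $L=1$ and $\zeta K=O(K^{\rho-\delta'})$, such that every learner has $\E\,\Reg=\Omega(K^{\rho-\delta})$ on some member.
\end{enumerate}
\end{theorem}

Thus $\rho$ is the infimum of the exponents $\rho'$ for which a guarantee $\mathrm{poly}(H,L)\,(K^{\rho'}+\zeta K)$ is possible. It equals $1$ for $p\le d$, and it tends to the exponent $(d+1)/(d+2)$ of \cite{ss19} as $p\to\infty$.

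The dependence on $p$ comes from having several decisions per episode. In a two-armed contextual bandit on $[0,1]^d$ with independent contexts, run a bandit algorithm in each grid cell of side $\epsilon$. The regret is $O(\sqrt{\epsilon^{-d}K}+(L\epsilon+\zeta)K)$, which gives the Lipschitz exponent already at $p=1$.

\begin{theorem}[hashing]\label{thm:hash}
If $\phi$ has $N$ buckets and failure probability $\eta$ at tolerance $\zeta$, then Algorithm~\ref{alg} satisfies
\[
\E\,\Reg\le\widetilde O\big(\sqrt{H^4NT}+H^2N\eta\,T\big)+O(\zeta T).
\]
Conversely, fix $\delta\in(0,1)$ and $C\ge1$. For infinitely many $N$ there are a family of two-action MDPs with $H=O(\log N)$ and one map with $N$ buckets such that:
\begin{itemize}
\item in every member, the map has failure probability $N^{-1+\delta}$ at tolerance $N^{-\Omega(1)}$;
\item for every $K\le N^C$, every learner has $\E\,\Reg=\Omega(K)$ on some member.
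\end{itemize}
\end{theorem}

Both lower bounds use a positive tolerance, although one that is polynomially smaller than the regret per episode. With no tolerance at all we prove the following weaker bound.

\begin{theorem}[no uniform error]\label{thm:exact}
Let $d\ge2p$. For all large $K$ there is a family of cube MDPs with $H=O(\log K)$ and $\|\Lambda Q^*\|_{(p)}\le1$ such that every learner has, on some member,
\[
\E\,\Reg=\Omega\big(K^{1-2^{2-\lfloor d/p\rfloor}}\big).
\]
\end{theorem}

For $p=1$ and $d\ge5$ this exceeds the Lipschitz rate. It also shows that a sample complexity of the form $\mathrm{poly}(H)\,\epsilon^{-C}$, for average regret $\epsilon$, requires $C\geq2^{d-2}$. For a Lipschitz $Q^*$ one has $C=d+2$.

\subsection{Regret Analysis}

\begin{proposition}\label{prop:upper}
If $\phi$ is $(p,\sigma,\zeta)$-accurate, then Algorithm~\ref{alg} satisfies
\[
\E\,\Reg=O\big(\sqrt{H^4NT\gamma}+\sigma(HN\gamma)^{1/p}\,T+\zeta T\big).
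\]
\end{proposition}

By Proposition~\ref{prop:net}, taking $\sigma=L\epsilon$ and $N=O(\epsilon^{-d})$ gives Theorem~\ref{thm:main}(a), since $\sigma N^{1/p}=O(L\epsilon^s)$. Taking $p=1$ and $\sigma=H\eta$ gives the first part of Theorem~\ref{thm:hash}.

We may assume $\zeta\le1$, since the regret is at most $T$. The estimates need not dominate $Q^*$ at exceptional pairs, so we compare them with a lowered version of the tables $F_h$. Put
\[
G_h=F_h-2(H-h+1)\zeta,\qquad U_h(x)=\max_aG_h(\phi(x,a)),\qquad U_{H+1}=0.
\]
Let $Q_h^k,V_h^k$ be the estimates at the start of episode $k$, let $j_h^k=\phi(z_h^k)$, and define
\begin{align*}
\Delta_h^k&=r_h(z_h^k)+U_{h+1}(x_{h+1}^k)-G_h(j_h^k),\\
\chi_h^k&=(V_h^k-U_h)(x_h^k),\\
\gap_h^k&=U_h(x_h^k)-G_h(j_h^k)\in[0,H].
\end{align*}
The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, the following holds for all $h$, $j$ and $t\ge1$. If the first $t$ visits to bucket $j$ at step $h$ occur in episodes $k_1<\dots<k_t\le K$, then
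\[
-b_t\le\sum_{i=1}^t\alpha_t^i\Delta_h^{k_i}\le b_t+4\zeta .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Work on the event of Lemma~\ref{lem:conc}. If bucket $j$ has no visits at step $h$ before episode $k$, then $(Q_h^k-G_h)(j)\in[0,3H]$. If it has $t\ge1$ visits, unrolling the update gives
\begin{equation}\label{eq:unroll}
(Q_h^k-G_h)(j)=\sum_{i=1}^t\alpha_t^i\big(\chi_{h+1}^{k_i}+\Delta_h^{k_i}+b_i\big).
\end{equation}
We have $b_i\ge b_t$ for $i\le t$, $U_h\le H$, and $\chi^k_{H+1}=0$. Backward induction on $h$ therefore shows that $Q_h^k\ge G_h$ and $\chi_h^k\ge0$ for all $k$.

The action is greedy, so $\chi_h^k+\gap_h^k\le(Q_h^k-G_h)(j_h^k)$. Sum over $k$ and apply \eqref{eq:unroll}. By Lemma~\ref{lem:rate}, each visit receives total weight at most $1+1/H$. At most $\min\{N,K\}\le\sqrt{NK}$ episodes make a first visit to a bucket at step $h$. Writing $n_h(j)$ for the final counts, we get
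\[
\sum_k(\chi_h^k+\gap_h^k)\le\Big(1+\frac1H\Big)\sum_k\chi_{h+1}^k+3H\sqrt{NK}+4\zeta K+3\sum_j\sum_{t\le n_h(j)}b_t .
\]
The double sum has $K$ terms. The Cauchy--Schwarz and H\"older inequalities give
\[
\sum_j\sum_{t\le n_h(j)}t^{-1/2}\le2\sqrt{NK},
\qquad
\sum_j\sum_{t\le n_h(j)}t^{-1/p}\le K^{1-1/p}\big(N(1+\log K)\big)^{1/p}.
\]
So the last three terms of the recursion are at most
$B=O\big(\sqrt{H^3NK\gamma}+\sigma(HN\gamma)^{1/p}K+\zeta K\big)$.
Multiply the recursion by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The $\chi$ terms telescope, leaving $\sum_{h,k}\gap_h^k\le3HB$. Outside the event this sum is at most $HT$, so its expectation is at most $3HB+H$.

Finally, the definition of $e_h$ gives
\[
V_h^*(x_h^k)-Q_h^*(z_h^k)\le\gap_h^k+2\zeta+e_h(z_h^k)+e_h(x_h^k,\pi_h^*(x_h^k)).
\]
Given the earlier episodes, each error term has mean at most $\sigma$. For the last one, consider the policy that follows $\pi_k$ and switches to $\pi^*$ at step $h$. The expected sum of the left side over $h$ and $k$ equals $\E\,\Reg$. Hence $\E\,\Reg\le3HB+H+2(\zeta+\sigma)T$.
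\end{proof}

\subsection{Lower Bounds}

From now on $q$ is a large power of two and $\F$ is the field with $q$ elements. Implied constants may depend on the fixed parameters of a construction, but not on $q$.

\begin{definition}[Lock]
A \emph{lock} is a finite game of one player against chance, with $O(1)$ rounds. A \emph{position} records the whole history and has a label called its \emph{display}. Chance draws the first position. After each move, either chance draws the next position, or the player quits, or the player leaves through an \emph{exit}. All positions share one set of moves, and an unavailable move means quitting. The exits are divided into classes $\cE_1,\dots,\cE_R$.

There are $q^n$ \emph{secrets}, on which the rules above do not depend. A secret $\theta$ marks some exits as \emph{good} and some position-move pairs as \emph{opening}. In the \emph{$\theta$-game}, an opening move ends the play at once and pays $1$, a good exit pays $1$, and every other ending pays $0$. The lock has parameters $(n,w,\lambda,\tau)$ if the following hold for every $\theta$.
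\begin{enumerate}
\item[(L1)] The $\theta$-game has value $1$.
\item[(L2)] There are $O(q^w)$ display-move pairs. The optimal action values of the $\theta$-game are within $\tau$ of a $[0,1]$-valued function $g_\theta$ of the display and the move.
\item[(L3)] There are constants $a_\ell\ge1$, independent of $\theta$, with $\lambda a_\ell\le w$ and $|\cE_\ell|=O(q^{\lambda a_\ell})$, such that every strategy in the $\theta$-game ends at a good exit of class $\ell$ with probability $O(q^{-a_\ell})$.
\item[(L4)] No play contains opening moves for two different secrets.
\end{enumerate}
\end{definition}

Property (L3) includes strategies that know $\theta$. To see the role of $\lambda$, place a smaller copy of the lock behind each exit. If there are $m^\lambda$ exits, the copies shrink by a factor $m^{\lambda/d}$, and a good copy is reached with probability about $1/m$. The $p$-th moment of the slope is thus multiplied by $m^{\lambda p/d-1}$ at each stage. The next lemma, proved in Appendix~\ref{app:nest}, makes this precise.

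\begin{lemma}[Nesting]\label{lem:nest}
Fix a lock with parameters $(n,w,\lambda,\tau)$, and fix $d$, $p$ and $0<W\le n$. There is $c>0$ such that, for all large $q$ and all $\beta\in(0,1/4]$, there are cube MDPs $\cM_\theta$ with a common state set and $H=O(\log q)$ that satisfy the following.
\begin{enumerate}
\item[(a)] If $\beta\le q^{-w/d-W(\lambda/d-1/p)_+}$, then every $\cM_\theta$ satisfies Assumption~\ref{ass} with $L=1$ and $\zeta=\tau\beta$.
\item[(b)] For $0<W'\le W$, there is one map with $O(q^{\lambda W'+w})$ buckets that has failure probability $O(q^{-W'})$ at tolerance $\tau\beta$ in every $\cM_\theta$.
\item[(c)] If $K\le c\min\{q^n,q^W\beta^{-2}\}$, then every learner has $\E\,\Reg\ge c\beta K$ on some $\cM_\theta$.
\end{enumerate}
\end{lemma}

To reach the threshold $p=d$, we need $\lambda$ close to $1$ and a display much shorter than the secret.

\begin{lemma}[Hashing lock]\label{lem:lock}
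For every $\iota>0$ there is a lock with $\lambda\le1+\iota$, $w\le\iota n$ and $\tau=O(1/q)$.
\end{lemma}

We first describe the hash. Fix integers $m,R\ge1$ and define
\[
\kappa_1=1,\qquad a_\ell=m\kappa_\ell,\qquad \bar a_\ell=(m+1)\kappa_\ell,\qquad \kappa_{\ell+1}=\kappa_\ell+a_\ell\bar a_\ell .
\]
Let $n$ be a multiple of $\prod_{\ell\le R}\bar a_\ell$. A \emph{key} is a tuple $M=(M_1,\dots,M_R)$ with $M_\ell\in\F^{a_\ell\times\bar a_\ell}$. The part $M_{<\ell}=(M_1,\dots,M_{\ell-1})$ has $\kappa_\ell-1$ entries.

Given a word $v$ over $\F$ of length at most $n$, pad it with zeros to get $y_0\in\F^n$. For $\ell=1,\dots,R$, arrange $y_{\ell-1}$ as a matrix $Y_\ell$ with $\bar a_\ell$ rows, and let $y_\ell$ list the entries of $M_\ell Y_\ell$. Each level multiplies the length by $m/(m+1)$. For $u\in\F$, define the \emph{digest} and the \emph{checks}
\[
\dig(v;M)=y_R,\qquad \chk_\ell(v;M,u)=Y_\ell\,(1,u,u^2,\dots)^\top\in\F^{\bar a_\ell}.
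\]
The check $\chk_\ell$ depends on the key only through $M_{<\ell}$. This is what will keep the names of exits short. For words $v,v'$ of equal length, call level $\ell$ a \emph{witness} if
\[
\chk_\ell(v;M,u)-\chk_\ell(v';M,u)\in\ker M_\ell\setminus\{0\}.
\]

\begin{claim}\label{cla:witness}
(i) For fixed $v,v',u$ and a uniform key, level $\ell$ is a witness with probability at most $q^{-a_\ell}$.

(ii) For fixed $v\ne v'$, a fixed key and uniform $u$, the probability that some level is a witness is within $Rn/q$ of $\I[\dig(v;M)=\dig(v';M)]$.
\end{claim}
\begin{proof}
(i) The difference of the checks is independent of $M_\ell$. A fixed nonzero vector lies in $\ker M_\ell$ with probability $q^{-a_\ell}$.

(ii) Use primes for the quantities of $v'$. If the digests agree, take the first $\ell$ with $y_\ell=y'_\ell$. Then $\ell\geq1$, $Y_\ell\ne Y'_\ell$ and $M_\ell(Y_\ell-Y'_\ell)=0$. The difference of the checks therefore lies in $\ker M_\ell$ for every $u$. It is a nonzero vector polynomial in $u$ of degree less than $n$, so it vanishes for fewer than $n$ values of $u$.

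If the digests differ, then $M_\ell(Y_\ell-Y'_\ell)\neq0$ for every $\ell$. At each level, the difference of the checks then lies in $\ker M_\ell$ for fewer than $n$ values of $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
{\bf The game.} At time $t\in\{0,\dots,n\}$ the player has typed a word $v_{\le t}=v_1\cdots v_t$. On arrival at time $t$, chance draws a fresh uniform key $M^t$ and a fresh uniform $u_t\in\F$. For $t\ge1$, put $\mathbf c_\ell=\chk_\ell(v_{<t};M^{t-1},u_t)$. The available moves are these.
\begin{itemize}
\item If $t<n$, append a letter $\nu\in\F$.
\item If $t\ge1$, choose $\ell$ and $\mathbf c'$ with $\mathbf c'-\mathbf c_\ell\in\ker M_\ell^{t-1}\setminus\{0\}$, and leave through the class-$\ell$ exit named $(t,v_t,M^{t-1}_{<\ell},u_t,\mathbf c')$.
\end{itemize}
The display consists of $t$, $M^t$ and $\dig(v_{\le t};M^t)$. For $t\ge1$ it also contains $v_t$, $M^{t-1}$, $u_t$ and $\mathbf c_1,\dots,\mathbf c_R$.

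The secrets are the words $\theta\in\F^n$. A move is opening if it completes the word $\theta$. The exit $(t,\nu,M_{<\ell},u,\mathbf c')$ is good if $\nu=\theta_t$ and $\mathbf c'=\chk_\ell(\theta_{<t};M,u)$. Properties (L1) and (L4) are immediate.

{\bf Property (L3).} A good exit of class $\ell$ is available at time $t$ exactly when
\begin{equation}\label{eq:avail}
v_t=\theta_t\ \text{ and level $\ell$ is a witness for $v_{<t},\theta_{<t}$ under $(M^{t-1},u_t)$.}
\end{equation}
The word $v_{<t}$ is fixed before $M^{t-1}$ and $u_t$ are drawn. By Claim~\ref{cla:witness}(i), event \eqref{eq:avail} has probability at most $q^{-a_\ell}$ for each $t$, under any strategy. Counting names gives
\[
|\cE_\ell|\le n\,q^{1+(\kappa_\ell-1)+1+\bar a_\ell}\le n\,q^{(m+3)\kappa_\ell}=n\,q^{(1+3/m)a_\ell}.
\]
So we may take $\lambda=1+3/m$.

{\bf Property (L2).} For a move that exits or quits, the payoff is determined by the display and the move, and we let $g_\theta$ equal it. For appending $\nu$ at time $t<n$, set
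\[
g_\theta=\I[\nu=\theta_{t+1}]\cdot\I\big[\dig(v_{\le t};M^t)=\dig(\theta_{\le t};M^t)\big].
\]
If $v_{\le t}\nu=\theta_{\le t+1}$, then both $g_\theta$ and the action value equal $1$.

Otherwise the lock can no longer be opened. Let $P$ be the probability, over $u_{t+1}$, that a good exit is available at time $t+1$. Exits at later times use keys that have not yet been drawn. By Claim~\ref{cla:witness}(i), the action value therefore lies in $[P,P+Rn/q]$. If $\nu\neq\theta_{t+1}$, then $P=0=g_\theta$. If $\nu=\theta_{t+1}$, then $v_{\le t}\ne\theta_{\le t}$, and \eqref{eq:avail} with Claim~\ref{cla:witness}(ii) gives $|P-g_\theta|\le Rn/q$. Thus $\tau=2Rn/q$ suffices.

{\bf Parameters.} Apart from the digest and the indices $t$ and $\ell$, a display and a move consist of a number of field elements that depends only on $m$ and $R$. So we may take $w=n(m/(m+1))^R+w_0$, where $w_0\ge\lambda a_R$ does not depend on $n$. Choose $m\ge3/\iota$, then $R$ with $(m/(m+1))^R\le\iota/2$, and then $n\ge2w_0/\iota$.
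\end{proof}

A second lock has no error but a larger $\lambda$. It uses the random-line step of the sum-check protocol \cite{lfkn92}, and is constructed in Appendix~\ref{app:poly}.

\begin{lemma}[Polynomial lock]\label{lem:poly}
For every integer $m\ge1$ there is a lock with $n=2^m$, $w=m+2$, $\lambda=m+1$ and $\tau=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the hashing lock with $\iota=\delta/2$. Put $\mu=s/d=(1/d-1/p)_+$ and
\[
W=\frac n{1+2\mu},\qquad\beta=\tfrac14q^{-W\mu-\delta n}.
\]
Since $w/d+W(\lambda/d-1/p)_+\le\iota n+W(\mu+\iota)\le W\mu+\delta n$, Lemma~\ref{lem:nest}(a) applies. Also $q^W\beta^{-2}\ge q^n$.

Let $q$ be the least power of two with $K\le cq^n$, so that $q^n=\Theta(K)$. As $W\mu/n=1-\rho$, Lemma~\ref{lem:nest}(c) gives regret $\Omega(\beta K)=\Omega(K^{\rho-\delta})$. Finally, $\zeta K=O(\beta K/q)=O(K^{\rho-\delta-1/n})$, so we can take $\delta'=\delta+1/n$.
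\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hash}]
Choose $\iota>0$ so small that $\lambda'=1+(1+4C)\iota$ is less than both $2$ and $1/(1-\delta)$. Use the hashing lock with $W=n$, $W'=n/(4C)$ and $\beta=1/4$. Then $\lambda W'+w\le\lambda'W'$.

After adding empty buckets, the map of Lemma~\ref{lem:nest}(b) has $N=\Theta(q^{\lambda'W'})$. Its tolerance is $O(1/q)=N^{-\Omega(1)}$. For large $q$, its failure probability $O(q^{-W'})$ is at most $N^{-1+\delta}$. Since $N^C=O(q^{n/2})$, Lemma~\ref{lem:nest}(c) applies to every $K\le N^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Use the polynomial lock with $m=\lfloor d/p\rfloor-1$, $W=n$ and $\beta=q^{-2}/4$. Then $\lambda/d\le1/p$ and $w/d\le2$, so Lemma~\ref{lem:nest}(a) holds with $\zeta=0$. Take the least $q$ with $K\le cq^n$. Part (c) gives regret $\Omega(K^{1-2/n})$, and $2/n=2^{2-\lfloor d/p\rfloor}$.
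\end{proof}

\section{Conclusion}

Net-based Q-learning does not need $Q^*$ to be Lipschitz everywhere. More than $d$ moments of the slope suffice, and so does a hash whose failure probability is well below $1/N$. No algorithm that tolerates a small uniform error can improve either threshold, or the regret exponent $(d+s)/(d+2s)$. We have not optimized the dependence on $H$. We also have not determined the exponent when the uniform error is exactly zero, where Theorems~\ref{thm:main}(a) and~\ref{thm:exact} leave a gap.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
Let $\bar\pi$ be greedy for the functions $F_h\circ\phi$. With $x'=x_{h+1}^k$, put
\begin{align*}
\xi_h^k&=r_h(z_h^k)+V_{h+1}^*(x')-Q_h^*(z_h^k),\\
\psi_h^k&=e_h(z_h^k)+e_{h+1}(x',\pi^*_{h+1}(x'))+e_{h+1}(x',\bar\pi_{h+1}(x')),
\end{align*}
where the last two terms are omitted for $h=H$. For $h<H$,
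\[
-\zeta-e_{h+1}(x',\pi^*_{h+1}(x'))\le\max_aF_{h+1}(\phi(x',a))-V^*_{h+1}(x')\le\zeta+e_{h+1}(x',\bar\pi_{h+1}(x')).
\]
Also $|Q_h^*-F_h\circ\phi|\le\zeta+e_h$, and the shifts in $G_h$ and $U_{h+1}$ differ by $2\zeta$. Hence, for all $h\le H$,
\begin{equation}\label{eq:sandwich}
\xi_h^k-\psi_h^k\le\Delta_h^k\le\xi_h^k+\psi_h^k+4\zeta .
\end{equation}

{\bf The noise.} Fix $h,j,t$. The visit times are stopping times, so the variables $\I[k_i\le K]\,\xi_h^{k_i}$ are martingale differences bounded by $H$. By the Azuma--Hoeffding inequality and Lemma~\ref{lem:rate}, their sum with weights $\alpha_t^i$ has absolute value at most $2\sqrt{H^3\gamma/t}$, except with probability $2e^{-\gamma}$.

{\bf The errors.} If $\sigma=0$, then $\psi_h^k=0$ almost surely, so assume $\sigma>0$. Given the earlier episodes, each term of $\psi_h^k$ is the excess error at a pair generated by a fixed policy. Thus $\psi_h^k\in[0,3H]$ has conditional $p$-th moment at most $(3\sigma)^p$.

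Fix $h,t$, and put $y=3\sigma(T/t)^{1/p}$ and $X_k=(\psi_h^k-y)_+$. Since $X_k\le(\psi_h^k)^py^{1-p}$, its conditional mean is at most $yt/T$. The inequality $e^x\le1+2x$ on $[0,1]$ gives
\[
\E\exp\Big(\sum_{k}\frac{X_k}{3H}\Big)\le\exp\Big(\frac{2Kyt}{3HT}\Big).
\]
By Markov's inequality, $\sum_kX_k\le2yt/H+3H\gamma$ except with probability $e^{-\gamma}$. In that case every bucket satisfies
\[
\sum_{i=1}^t\alpha_t^i\psi_h^{k_i}\le y+\frac{2H}t\sum_kX_k\le5y+\frac{6H^2\gamma}t.
\]
The left side is also at most $3H$, and $\min\{3H,6H^2\gamma/t\}\le5\sqrt{H^3\gamma/t}$. So it is at most $5y+5\sqrt{H^3\gamma/t}$.

The bounds on the noise and the errors add up to $b_t$. They fail for some $h,j,t$ with probability at most $3NTe^{-\gamma}=1/T$. Now apply \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nest}}\label{app:nest}

\begin{proof}
{\bf Two actions.} Pad the set of moves with quitting moves until its size is a power of two. Let the player enter a move one bit at a time, and add the bits entered so far to the display. The optimal value of a partial move is the maximum over its completions. Define $g_\theta$ on partial moves by the same maximum, which preserves the error $\tau$. Properties (L1)--(L4) then hold with two moves and $O(\log q)$ rounds.

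{\bf The MDPs.} An \emph{address} $\omega$ is a finite sequence of exits. Its \emph{type} is the sequence of their classes, and its \emph{weight} $|\omega|$ is the sum of the corresponding numbers $a_\ell$. We use only addresses whose proper prefixes all have weight less than $W$. Such an address is a \emph{room} if $|\omega|<W$, and a \emph{leaf} otherwise. Addresses have length at most $n$, so there are $O(1)$ types. An address is \emph{good} if all its exits are good. In particular, the empty address is a good room.

There is one state for each position of the lock in each room, and one state for each leaf. There are also two absorbing states, \textsf{win} and \textsf{lose}. To \emph{stop with bias $y$} means to move to \textsf{win} with probability $1/2+y$, and to \textsf{lose} otherwise.

An episode starts the lock in the empty room. Leaving room $\omega$ through exit $o$ starts the lock in $\omega o$, or enters the leaf $\omega o$. Quitting stops with bias $0$, and so does either action at a leaf. This defines an MDP $\cM_0$. The MDP $\cM_\theta$ differs in two ways: an opening move in a good room stops with bias $\beta$, and so does either action at a good leaf.

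Choose $H=O(\log q)$ so that every trajectory is absorbed before step $H$. The only reward on a trajectory is $r_0$, paid in \textsf{win} at step $H$. The constant $r_0\in(0,1]$ is fixed below. Define
\[
f_\theta=r_0\cdot\begin{cases}
1&\text{at \textsf{win}},\\
0&\text{at \textsf{lose}},\\
1/2+\beta g_\theta&\text{in good rooms},\\
1/2+\beta&\text{at good leaves},\\
1/2&\text{at all other addresses.}
\end{cases}
\]
If a non-absorbing state $x$ cannot be reached at step $h$ in $\cM_0$, then it cannot be reached at that step in $\cM_\theta$ either. At such pairs $(h,x)$, let $\cM_\theta$ pay $f_\theta(x,a)$ and move to \textsf{lose}. This makes $Q_h^*=f_\theta$ there and affects no observation.

Entering an address that is not good has value $r_0/2$. Entering a good address has optimal value $r_0(1/2+\beta)$. This is clear for leaves, and it follows for rooms from (L1) by backward induction on the length of the address. In a good room, $Q^*$ is therefore $r_0/2$ plus $r_0\beta$ times the optimal action value of the $\theta$-game. By (L2),
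\begin{equation}\label{eq:approx}
|Q_h^*-f_\theta|\le\tau\beta\quad\text{everywhere.}
\end{equation}
Next, apply (L3) in each successive room, conditionally on the past. For every policy in $\cM_\theta$ and every type of weight $y$, this gives
\begin{equation}\label{eq:reach}
\Pr[\text{the episode enters a good address of this type}]=O(q^{-y}).
\end{equation}

{\bf The embedding.} A cube of side $l$ contains $m$ subcubes of a common side at least $lm^{-1/d}/6$, each at distance at least that side from the others and from the boundary. To see this, take the middle thirds of the cells of a grid with $\lceil m^{1/d}\rceil$ cells per axis.

Put \textsf{win} and \textsf{lose} at opposite corners of $[0,1]^d$, and give the empty room the cube $[1/4,3/4]^d$. Inside the cube of a room $\omega$, take $R+1$ subcubes as above. Inside the $\ell$-th one, for $\ell\le R$, take a cube for each child $\omega o$ with $o\in\cE_\ell$. Inside the last one, take a cube for each display. Place positions at distinct points in the cubes of their displays, and each leaf at the center of its cube. This placement does not depend on $\theta$.

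By (L3), the cube of $\omega$ has side $\Omega(q^{-\lambda|\omega|/d})$. Since $\lambda a_\ell\le w$, each display cube and each child cube of $\omega$ is at distance $\Omega(q^{-(w+\lambda|\omega|)/d})$ from all states outside it.

{\bf Part (a).} For a non-absorbing state $x$, let $\omega(x)$ be the longest prefix of its address that is a good room. Then $x$ lies in a display cube of $\omega(x)$, or in the cube of a child of $\omega(x)$ that is a leaf or is not good. In each case $f_\theta(\cdot,a)$ is constant on the states of that cube.

The values of $f_\theta$ at non-absorbing states differ by at most $r_0\beta$. Two distinct pairs are at distance at least $1/4$ if their actions differ or if one of their states is absorbing. Hence the slope is $O(r_0)$ at absorbing states, and elsewhere
\[
\Lambda f_\theta(x,a)=r_0\cdot O\big(1+\beta q^{(w+\lambda|\omega(x)|)/d}\big).
\]
An episode that visits $x$ has entered the good room $\omega(x)$, whose weight is less than $W$. Summing \eqref{eq:reach} over the $O(1)$ types gives
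\[
\|\Lambda f_\theta\|_{(p)}=r_0\cdot O\Big(1+\beta q^{w/d}\max_{0\le y\le W}q^{y(\lambda/d-1/p)}\Big).
\]
Under the hypothesis of (a) this is $O(r_0)$. Fix $r_0$ small enough to make it at most $1$. Together with \eqref{eq:approx}, this proves (a).

{\bf Part (b).} In a room of weight less than $W'$, let the bucket consist of the address, the display and the action, with table value $f_\theta$. At any other address, let the bucket be the shortest prefix of weight at least $W'$, with table value $r_0/2$. Give \textsf{win} and \textsf{lose} their own buckets, with table value $f_\theta$.

There are $O(q^{\lambda W'})$ rooms of weight less than $W'$, and each has $O(q^w)$ displays and children. This gives the number of buckets. By \eqref{eq:approx}, the tolerance $\tau\beta$ can be exceeded only after entering a good address of weight at least $W'$. By \eqref{eq:reach}, this has probability $O(q^{-W'})$.

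{\bf Part (c).} Fix a learner, possibly randomized. Let $E_\theta$ be the event that it makes an opening move for $\theta$, in any room, during the $K$ episodes. An episode passes through at most $n$ rooms, so (L4) gives $\sum_\theta\Pr_{\cM_0}[E_\theta]\le nK$. For small $c$ we can therefore fix $\theta$ with $\Pr_{\cM_0}[E_\theta]\le1/4$.

Cut the transcript of the interaction at the first opening move for $\theta$, keeping the move but not its outcome. The cut transcript determines whether $E_\theta$ occurs. Let $P_0$ and $P_\theta$ be its laws under $\cM_0$ and $\cM_\theta$.

Before the cut, the two MDPs differ only at good leaves. Reaching a good leaf without an opening move has the same probability in both, and this is $O(q^{-W})$ per episode by \eqref{eq:reach}. Each such visit contributes relative entropy $-\frac12\log(1-4\beta^2)\le4\beta^2$. The chain rule gives
\[
\mathrm{KL}(P_0\,\|\,P_\theta)=O(Kq^{-W}\beta^2)=O(c).
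\]
For small $c$, Pinsker's inequality yields $\Pr_{\cM_\theta}[E_\theta]\le1/2$.

In $\cM_\theta$, the expected regret is $r_0\beta$ times the expected number of episodes that stop with bias $0$. In expectation, at most $K\Pr_{\cM_\theta}[E_\theta]\le K/2$ episodes stop at an opening move, and $O(Kq^{-W})$ stop at a good leaf. For large $q$, the expected regret is thus at least $r_0\beta K/4$. Taking $c\le r_0/4$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\begin{proof}
The secrets are the $q^n$ multilinear polynomials $\theta$ in $m$ variables over $\F$, where $n=2^m$. Chance draws a uniform point $u_0\in\F^m$, and the player names a value $y_0\in\F$. In round $t=1,\dots,mn$, let $i\in[m]$ be congruent to $t$ modulo $m$. The player names a slope $\nu_t\in\F$. Chance then redraws coordinate $i$ of $u_{t-1}$ uniformly to obtain $u_t$, and we set
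\[
y_t=y_{t-1}+\nu_t(u_{t,i}-u_{t-1,i}).
\]
Say that claim $t$ is \emph{true} if $y_t=\theta(u_t)$. After the last round, every move leaves through the exit $(u_{mn},y_{mn})$, which is good if the last claim is true. This final move is opening if all claims are true and no other secret agrees with $\theta$ at all of $u_0,\dots,u_{mn}$. Property (L4) follows from this definition.

The first position displays $u_0$, and later positions display $(t,u_t,y_t)$. There are $O(q^{m+2})$ display-move pairs. The display is a controlled Markov chain, and the payoff is $\I[y_{mn}=\theta(u_{mn})]$ whether or not the final move is opening. So (L2) holds with $\tau=0$. Naming the true value and then the true partial derivatives keeps every claim true, which gives (L1).

For (L3), use one class, with $a_1=1$ and $q^{m+1}$ exits. A play ends at a good exit without opening only if a false claim is followed by a true one, or if the points do not determine $\theta$.

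If claim $t-1$ is false, the player's affine function of coordinate $i$ differs from the restriction of $\theta$ to that line. The two agree at no more than one point, so claim $t$ is true with probability at most $1/q$. The first event therefore has probability at most $mn/q$.

The points $u_m,u_{2m},\dots,u_{nm}$ are independent and uniform. A fixed nonzero multilinear polynomial vanishes at a uniform point with probability at most $m/q$. So, except with probability $mn/q$, each of these points lowers the dimension of the space of multilinear polynomials vanishing at the earlier ones. That space is then zero after $n$ points, and the points determine $\theta$. The second event therefore also has probability at most $mn/q$.
\end{proof}

\end{document}
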